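\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fa}{\mathfrak{a}_\alpha}
\newcommand{\cD}{\mathcal{D}_\alpha}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

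\title{Anomalous Friction at the Kinetic Endpoint of\\ Hessian-free High-resolution Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hessian-free high-resolution (HFHR) dynamics is obtained from underdamped Langevin dynamics (ULD) by adding a position diffusion of strength $\alpha$, and it is well defined for continuous potentials. We ask whether ULD is recovered as $\alpha\to0$. In dimension one, this happens if and only if the potential has zero quadratic variation. If the quadratic variation is $\sigma^2(q)\,\dd q$, as for a Brownian potential, the limit exists but carries an additional Coulomb friction of magnitude $\sigma^2/2$, together with the matching thermal noise. Points of infinite quadratic variation become impenetrable barriers. For compactly supported perturbations of a smooth potential, we show that the relaxation time is comparable to one plus the quadratic variation at scale $\alpha$. In every dimension, the H\"older exponent $1/2$ is the sharp threshold for the energy balance of ULD to hold in the limit.
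\end{abstract}

\paragraph{Keywords.}
Hessian-free high-resolution; underdamped Langevin dynamics; anomalous dissipation; quadratic variation; Coulomb friction; relaxation time.

\section{Introduction}

Let $U:\R^d\to\R$ be a potential, and suppose that we wish to sample from
\[
  \mu(\dd q)\propto e^{-U(q)}\,\dd q .
\]
For this purpose Li, Zha and Tao \cite{LZT22} introduced the \emph{Hessian-free high-resolution} (HFHR) dynamics
\begin{equation}\label{eq:SDE}
\begin{cases}
  \dd q_t=(p_t-\alpha\nabla U(q_t))\,\dd t+\sqrt{2\alpha}\,\dd W_t^q,\\
  \dd p_t=(-\nabla U(q_t)-\gamma p_t)\,\dd t+\sqrt{2\gamma}\,\dd W_t^p,
\end{cases}
\end{equation}
driven by two independent Brownian motions. It preserves $\pi=\mu\otimes\kappa$, where $\kappa$ is the standard Gaussian law. At $\alpha=0$ it reduces to \emph{underdamped Langevin dynamics} (ULD).

The existing convergence theory concerns smooth potentials. Wang, Wang and Zhu \cite{WWZ26} compare HFHR with ULD for small $\alpha$ by coupling. Eberle and L\"orler \cite{EL26} bound its relaxation time under Hessian bounds. Lv, Wang, Wang and Zhu \cite{LWWZ26} extend the $L^2$ rate of Cao, Lu and Wang \cite{CLW23} to all $\alpha\geq0$. They define HFHR through a nonsymmetric Dirichlet form, and they \emph{construct} ULD as its limit when $\alpha\to0$ \cite[Propositions~3.10 and~3.13]{LWWZ26}.

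Their form involves $e^{-U}$ but no derivative of $U$. HFHR therefore exists for continuous potentials, just as overdamped dynamics exists in a Brownian potential \cite{Bro86}. This raises the question studied here:
\begin{quote}
\emph{For which potentials does vanishing position diffusion produce ULD, and what does it produce otherwise?}
\end{quote}
The answer depends on the quadratic variation of $U$. Heuristically, position noise dominates free flight at distances below $\alpha/|p|$. The particle then conserves an energy in which $U$ is averaged over that distance, and the squared averaging errors accumulate along its path.

We are not aware of earlier work on this limit for rough potentials. The closest phenomenon that we know occurs at hard walls. For $\gamma=0$, \eqref{eq:SDE} is a diffusion with inert drift \cite{BBCH10}, and Barnes, Burdzy and Gauthier \cite{BBG19} obtain billiards with random reflections from related discrete models. Kinetic equations with distributional drift and no position noise are studied in \cite{HZZZ21,CHZ25}. Coulomb friction with equilibrium noise appears in physics as a postulated model \cite{MM26}; here it is derived. Our threshold is analogous to Onsager's threshold for fluids. The idea of mollifying and tracking a defect made of increments comes from that subject \cite{CET94,DR00}. We also use the oscillating test functions of Murat and Tartar \cite{MT97}, and the energy coordinates familiar from small-friction limits \cite{HP08}.

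\paragraph{Contributions.}
\begin{itemize}
\item If $d=1$ and $U$ has quadratic variation $\sigma^2(q)\,\dd q$, HFHR converges as $\alpha\to0$ to the dynamics with formal generator
\begin{equation}\label{eq:formal}
  p\,\partial_q-U'\partial_p
  -\Big(\gamma p+\frac{\sigma^2(q)}2\sgn p\Big)\partial_p
  +\partial_p\Big(\gamma+\frac{\sigma^2(q)}{2|p|}\Big)\partial_p .
\end{equation}
We construct this dynamics and compute the limit of the position dissipation (Theorem~\ref{thm:main}).
\item For an arbitrary continuous potential on $\R$, the limit is ULD if and only if the quadratic variation vanishes. Infinite quadratic variation stops transport (Theorem~\ref{thm:criterion}).
\item For a compactly supported perturbation $W$ of a smooth potential on $\R$, Theorem~\ref{thm:relax} gives
\[
  t_{\rm rel}(\alpha)\asymp1+\frac1\alpha\sup_{|h|\leq\alpha}\int_\R|W(q+h)-W(q)|^2\,\dd q .
\]
For smooth oscillatory $W$ this improves the bounds of \cite{LWWZ26,EL26} by an unbounded factor.
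\item In every dimension, zero quadratic variation implies the energy balance of ULD in the limit, and it is necessary among $\frac12$-H\"older potentials (Theorem~\ref{thm:balance}). We identify the full limit for sums of rough one-dimensional potentials and a Lipschitz interaction (Corollary~\ref{cor:coupled}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:setup} defines HFHR and the limiting dynamics. Section~\ref{sec:limit} treats the limit $\alpha\to0$ on the line, Section~\ref{sec:relax} the relaxation time, and Section~\ref{sec:higher} higher dimensions. Section~\ref{sec:conclude} concludes. Appendix~\ref{app:energy} constructs the limiting semigroup.

\section{Preliminaries and Assumptions}\label{sec:setup}

\paragraph{Notation.}
Throughout, $\gamma>0$ is fixed, $0<\alpha\leq1$, and $U$ is continuous with $e^{-U}$ integrable. We put $H=U(q)+|p|^2/2$ and add a constant to $U$ so that $\pi=e^{-H}\dd q\,\dd p$. The density of $\mu$ is denoted by $\varrho$. Norms and pairings without subscripts are those of $L^2(\pi)$. We write
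\[
  \Pi f=\int f\,\dd\kappa(p),\qquad Jf(q,p)=f(q,-p),\qquad
  \delta_hU=U(\cdot+h)-U,\qquad \nabla_p^*=(p-\nabla_p)\cdot{}.
\]
The space $H_\kappa^{-1}$ is the dual of $H^1(\kappa)$. For a function $\psi$ on $\R^d$, its rescaling is $\psi_\alpha=\alpha^{-d}\psi(\cdot/\alpha)$. We fix a smooth even probability density $\eta$ with compact support in the unit ball.

The HFHR form on $H^1(\pi)$ and its dissipation are
\begin{align*}
  \fa(f,g)&=\alpha\ip{\nabla_qf}{\nabla_qg}+\gamma\ip{\nabla_pf}{\nabla_pg}
  -\ip{\nabla_qf}{\nabla_pg}+\ip{\nabla_pf}{\nabla_qg},\\
  \cD(f)&=\alpha\norm{\nabla_qf}^2+\gamma\norm{\nabla_pf}^2 .
\end{align*}
Note that $\fa(Jf,Jg)=\fa(g,f)$. By \cite[Proposition~3.10]{LWWZ26}, the form defines a Markov contraction semigroup $S_t^\alpha$ on $L^2(\pi)$, which preserves $\pi$ and satisfies
\begin{equation}\label{eq:energy}
  \norm{S_t^\alpha f}^2+2\int_0^t\cD(S_s^\alpha f)\,\dd s=\norm f^2 .
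\end{equation}
The proof of these assertions uses only that the density of $\pi$ is positive and continuous. Let $G_\alpha$ be the generator and $R_\alpha=(1-G_\alpha)^{-1}$. Then $f=R_\alpha g$ satisfies, for all $\Phi\in H^1(\pi)$,
\begin{equation}\label{eq:resolvent}
  \fa(f,\Phi)=\ip{g-f}{\Phi},\qquad
  \norm f^2+\cD(f)=\ip gf,\qquad \norm f_\infty\leq\norm g_\infty .
\end{equation}

We measure quadratic variation by regularization, as in \cite{RV95}. We say that $U$ has \emph{zero quadratic variation} if $|\delta_hU|^2/|h|\to0$ in $L^1_{\rm loc}(\R^d)$ as $h\to0$. This holds whenever $U$ is locally H\"older with exponent above $1/2$. The critical case is the following.

\begin{assumption}[Quadratic variation density]\label{ass:QV}
We have $d=1$, and there is $\sigma\in L^\infty_{\rm loc}(\R)$ such that $|\delta_hU|^2/|h|\to\sigma^2$ weakly in $L^1(I)$ as $h\to0$, for every bounded interval $I$.
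\end{assumption}

The term $U'\partial_p$ in \eqref{eq:formal} disappears if the energy is used as a coordinate. This leads to the next definition.

\begin{definition}[Limiting generator]\label{def:limit}
Let $d=1$, $\sigma\in L^\infty_{\rm loc}(\R)$ and $\Omega=\{(q,E):E>U(q)\}$. The class $\cT$ consists of the functions
\[
  \Phi(q,p)=\phi^\pm(q,H(q,p))\ \text{ for }\pm p\geq0,\qquad
  \phi^\pm\in C_c^\infty(\R^2),\quad\phi^+-\phi^-\in C_c^\infty(\Omega).
\]
The subclass with $\phi^\pm\in C_c^\infty(\Omega)$ is $\cT_0$. We abbreviate $\phi=\phi^{\sgn p}$ and set
\[
  X\Phi=p\,\phi_q(q,H),\qquad
  \Gamma=\gamma+\frac{\sigma^2(q)}{2|p|},\qquad
  \cE(f,g)=\int\Gamma\,\partial_pf\,\partial_pg\,\dd\pi .
\]
Let $\cV=\{f\in L^2(\pi):\partial_pf\in L^2(\Gamma\pi)\}$. For $f\in\cV$ and $w\in L^2(\pi)$, we write $L_\sigma f=w$ if
\begin{equation}\label{eq:weak}
  \ip f{X\Phi}+\cE(f,\Phi)=-\ip w\Phi\qquad\text{for all }\Phi\in\cT .
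\end{equation}
\end{definition}

Since $\partial_p\Phi=p\,\phi_E$, the function $\Gamma\partial_p\Phi$ is bounded. Thus $\cE(f,\Phi)$ makes sense as soon as $\partial_pf\in L^2(\pi)$. Also $XJ=-JX$, and
\begin{equation}\label{eq:skew}
  \ip\Phi{X\Phi}=\frac12\int_\Omega\partial_q\big[(\phi^+)^2-(\phi^-)^2\big]e^{-E}\,\dd q\,\dd E=0 .
\end{equation}
The following proposition is proved in Appendix~\ref{app:energy}. It assumes no relation between $U$ and $\sigma$.

\begin{proposition}[Limiting semigroup]\label{prop:limit}
The operator $L_\sigma$ generates a strongly continuous contraction semigroup $T_t^\sigma$ on $L^2(\pi)$. On its domain, $-\ip{L_\sigma f}f=\cE(f,f)$. For every $f\in L^2(\pi)$,
\begin{equation}\label{eq:limit-energy}
  \norm{T_t^\sigma f}^2+2\int_0^t\cE(T_s^\sigma f,T_s^\sigma f)\,\dd s=\norm f^2 .
\end{equation}
\end{proposition}

\begin{remark}[ULD in a continuous potential]\label{rem:ULD}
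If $U\in C^1$, then $X\Phi=(p\,\partial_q-U'\partial_p)\Phi$, so $L_0$ is the ULD generator. Moreover, its resolvent is stable under uniform convergence $U_n\to U$. Indeed, testing with $\phi(q,U_n+p^2/2)$ shows that weak limits of the resolvents solve the resolvent equation for $U$, and the identity $-\ip{L_0f}f=\gamma\norm{\partial_pf}^2$ makes the convergence strong. We therefore call $T_t^0$ the ULD semigroup of $U$.
\end{remark}

\section{Vanishing Position Diffusion}\label{sec:limit}

\subsection{The limiting dynamics}

Our main theorem identifies the limit at the critical regularity.

\begin{theorem}[Emergence of Coulomb friction]\label{thm:main}
Suppose Assumption~\ref{ass:QV} holds, and let $f\in L^2(\pi)$ and $t>0$. As $\alpha\to0$,
\[
  \sup_{s\leq t}\norm{S_s^\alpha f-T_s^\sigma f}^2
  +\int_0^t\norm{\partial_pS_s^\alpha f-\partial_pT_s^\sigma f}^2\,\dd s\longrightarrow0,
\]
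and
\begin{equation}\label{eq:anomaly}
  \alpha\int_0^t\norm{\partial_qS_s^\alpha f}^2\,\dd s\longrightarrow
  \int_0^t\!\!\int\frac{\sigma^2(q)}{2|p|}\,|\partial_pT_s^\sigma f|^2\,\dd\pi\,\dd s .
\end{equation}
\end{theorem}

The next theorem does not require Assumption~\ref{ass:QV}.

\begin{theorem}[Criterion for the ULD endpoint]\label{thm:criterion}
Let $d=1$.
\begin{enumerate}
\item[(i)] The operators $S_t^\alpha$ converge strongly to $T_t^0$ for every $t\geq0$ if and only if $U$ has zero quadratic variation.
\item[(ii)] Let $x\in\R$, and suppose that $h^{-1}\int_I|\delta_hU|^2\,\dd q\to\infty$ as $h\downarrow0$ for every open interval $I\ni x$. Then $S_t^\alpha\one_{\{q<x\}}\to\one_{\{q<x\}}$ in $L^2(\pi)$, locally uniformly in $t$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the smooth case]
A $C^2$ potential has zero quadratic variation, so $T_t^0$ is then the semigroup of \cite[Proposition~3.13]{LWWZ26}. Part (i) gives the exact range of validity of that construction among continuous potentials on the line. By Remark~\ref{rem:ULD}, outside this range the limit $\alpha\to0$ does not commute with smoothing the potential.
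\end{remark}

\subsection{Modified energies and the current estimate}

We begin with an identity, valid in any dimension, which replaces $H$ by a differentiable Hamiltonian at the cost of two explicit errors.

\begin{lemma}[Change of Hamiltonian]\label{lem:identity}
Let $f,\Phi\in H^1(\pi)$, with $\Phi$ compactly supported. Let $\bar H=H+\xi$ be $C^1$ near the support of $\Phi$, and put $\{\Phi,\bar H\}=\nabla_p\bar H\cdot\nabla_q\Phi-\nabla_q\bar H\cdot\nabla_p\Phi$. Then
\begin{equation}\label{eq:identity}
  \fa(f,\Phi)=\gamma\ip{\nabla_pf}{\nabla_p\Phi}+\ip f{e^{-\xi}\{\Phi,\bar H\}}
  +\ip{\nabla_qf}A+\ip{\nabla_pf}B,
\end{equation}
where
\[
  A=\alpha\nabla_q\Phi-(1-e^{-\xi})\nabla_p\Phi,\qquad B=(1-e^{-\xi})\nabla_q\Phi .
\]
\end{lemma}

\begin{proof}
In the antisymmetric part of $\fa$, write $e^{-H}=e^{-\bar H}+(1-e^{-\xi})e^{-H}$. It remains to use
\[
  \int(\nabla_pf\cdot\nabla_q\Phi-\nabla_qf\cdot\nabla_p\Phi)e^{-\bar H}\,\dd q\,\dd p
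  =\int f\{\Phi,\bar H\}e^{-\bar H}\,\dd q\,\dd p .
\]
For smooth $\Phi$ this is an integration by parts, in which the mixed derivatives of $\Phi$ cancel. The general case follows by density.
\end{proof}

The simplest choice is $\bar H=U*\eta_\alpha+|p|^2/2$. For this choice $\xi\to0$ locally uniformly, and
\begin{equation}\label{eq:mollify}
  |\xi|^2+\alpha^2|\nabla_q\bar H|^2\leq C\int_{|y|\leq1}|\delta_{\alpha y}U|^2\,\dd y .
\end{equation}
It suffices for compactness. For $d=1$, call a sequence $(f_\alpha)\subset H^1(\pi)$, with $\alpha\to0$, \emph{admissible with limit} $f\in L^\infty(\R^2)$ if $\norm{f_\alpha}_\infty+\cD(f_\alpha)$ is bounded and
\[
  f_\alpha(q,\cdot)\to f(q,\cdot)\quad\text{weakly-$*$ in $L^\infty(\R)$, for a.e. }q .
\]
In that case $f_\alpha\rightharpoonup f$ and $\partial_pf_\alpha\rightharpoonup\partial_pf$ in $L^2(\pi)$.

\begin{lemma}[Compactness of momentum averages]\label{lem:compact}
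Suppose Assumption~\ref{ass:QV} holds, and let $g\in L^\infty(\R^2)$. Every sequence $\alpha\to0$ has a subsequence along which $f_\alpha=R_\alpha g$ is admissible.
\end{lemma}

\begin{proof}
The required bounds follow from \eqref{eq:resolvent}, and we may assume that $f_\alpha\to f$ weakly-$*$ in $L^\infty(\R^2)$. Fix a bounded open interval $I$, a sign, and $\theta\in C_c^\infty((\sup_IU,\infty))$. Take $\bar H$ as in \eqref{eq:mollify}, so that $\xi$ and $\alpha\partial_q\bar H$ are $O(\sqrt\alpha)$ in $L^2(I)$. For small $\alpha$, the function $\Theta=\one_{\{\pm p>0\}}\theta(\bar H)$ is smooth on $I\times\R$. Set
\[
  F_\alpha(q)=\int\big[e^{-\xi}pf_\alpha+\alpha\partial_qf_\alpha+(1-e^{-\xi})\partial_pf_\alpha\big]\Theta e^{-H}\,\dd p .
\]
Apply \eqref{eq:identity} to $\Phi=\varphi(q)\Theta$, where $\varphi\in C_c^\infty(I)$, and collect the terms containing $\varphi'$:
\begin{align*}
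  \int_IF_\alpha\varphi'\,\dd q={}&\ip{g-f_\alpha}{\varphi\Theta}-\gamma\ip{\partial_pf_\alpha}{\varphi\partial_p\Theta}\\
  &-\ip{\partial_qf_\alpha}{\varphi[\alpha\partial_q\Theta-(1-e^{-\xi})\partial_p\Theta]}
  -\ip{f_\alpha}{\varphi(1-e^{-\xi})\partial_p^*\partial_q\Theta}.
\end{align*}
Each term on the right is at most $C\norm\varphi_\infty$ in absolute value. For the third, use $\norm{\partial_qf_\alpha}=O(\alpha^{-1/2})$. For the fourth, use the bound on $\norm{f_\alpha}_\infty$ and $\int_I|\xi\,\partial_q\bar H|\,\dd q=O(1)$. Thus $F_\alpha$ is bounded in $BV(I)$ and precompact in $L^1(I)$. It differs by $o(1)$ in $L^1(I)$ from
\[
  \int_{\pm p>0}f_\alpha\,p\,\theta(H)e^{-H}\,\dd p .
\]
This integral therefore converges in $L^1(I)$ to the same integral with $f$.

A diagonal subsequence gives convergence for a.e. $q$, simultaneously for both signs, all rational intervals $I$, and a countable dense family of $\theta$. Since $\sup_IU\downarrow U(q)$ as $I$ shrinks to $q$, the corresponding functions of $p$ span a dense subspace of $L^1(\R)$.
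\end{proof}

At the critical regularity both errors in \eqref{eq:identity} are of order one. We now cancel the leading part of $A$ by averaging $U$ on one side of $q$, over the length $\alpha/|p|$. The error $B$ then produces the friction.

\begin{lemma}[Momentum-dependent corrector]\label{lem:corrector}
Suppose Assumption~\ref{ass:QV} holds. Let $\Phi\in\cT$ and $\varepsilon\in(0,1)$. For small $\alpha$ there are $\Phi_\alpha\in C_c^1(\R^2)$ such that $\Phi_\alpha\to\Phi$ and $\partial_p\Phi_\alpha\to\partial_p\Phi$ uniformly, $\cD(\Phi_\alpha)$ is bounded, and every admissible sequence with limit $f$ satisfies
\begin{equation}\label{eq:corrector}
  \limsup_{\alpha\to0}\big|\fa(f_\alpha,\Phi_\alpha)-\ip f{X\Phi}-\cE(f,\Phi)\big|\leq C\sqrt\varepsilon,
\end{equation}
with $C$ independent of $\varepsilon$. If $\Phi\in\cT_0$ and $\varepsilon$ is small enough, the left-hand side is zero.
\end{lemma}

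\begin{proof}
\emph{Step 1: construction.}
Choose a compact interval $I$ whose interior contains the $q$-supports of $\phi^\pm$. Let $\widetilde U$ be continuous, equal to $U$ on $I$, and constant on each side of $I$. By continuity of $U$, the functions $|\delta_h\widetilde U|^2/|h|$ and $|\delta_hU|^2/|h|$ differ by $o(1)$ in $L^1(I)$. The former thus converge weakly to $\sigma^2$, and they are uniformly bounded when $h$ stays away from zero. By the Dunford--Pettis theorem,
\begin{equation}\label{eq:UI}
  \{|\delta_h\widetilde U|^2/|h|:h\neq0\}\quad\text{is bounded and uniformly integrable in }L^1(I).
\end{equation}
For $a\neq0$ put
\[
  \xi^a(q)=\int_0^\infty\delta_{\alpha s\sgn a}\widetilde U(q)\,|a|e^{-|a|s}\,\dd s .
\]
Then $\widetilde U+\xi^a$ is $C^1$ in $(q,a)$, and $\alpha\partial_q(\widetilde U+\xi^a)=a\xi^a$. Let $\chi(p)\in[0,1]$ be smooth, with $\chi=0$ for $|p|\leq\varepsilon$ and $\chi=1$ for $|p|\geq2\varepsilon$. On $I\times\R$ define
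\[
  \xi=\chi\xi^p+(1-\chi)\xi^\varepsilon,\qquad \bar H=H+\xi,\qquad
  \beta=\alpha\partial_q\bar H=\chi p\,\xi^p+(1-\chi)\varepsilon\xi^\varepsilon,
\]
and let $\Phi_\alpha=\phi(q,\bar H)$. We have $\xi\to0$ uniformly. For small $\alpha$ it follows that $\phi^+(q,\bar H)=\phi^-(q,\bar H)$ near $p=0$. Hence $\Phi_\alpha$ is $C^1$, with support in a fixed set $I\times(-\ell,\ell)$. Differentiating the kernel $|a|e^{-|a|s}$ gives, on this set and for $k\leq2$,
\begin{equation}\label{eq:Z}
  |\partial_p^k\xi|+|\partial_p^k\beta|\leq C_\varepsilon Z_\alpha,\qquad
  Z_\alpha(q)=\int_\R|\delta_{\alpha s}\widetilde U(q)|e^{-\varepsilon|s|/2}\,\dd s .
\end{equation}
Here $Z_\alpha\to0$ uniformly. By \eqref{eq:UI} and the Cauchy--Schwarz inequality, $Z_\alpha^2/\alpha$ is bounded and uniformly integrable in $L^1(I)$. Since
\[
  \partial_q\Phi_\alpha=\phi_q+\phi_E\beta/\alpha,\qquad
  \partial_p\Phi_\alpha=\phi_E(p+\partial_p\xi),\qquad
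  \{\Phi_\alpha,\bar H\}=\phi_q(p+\partial_p\xi),
\]
the stated convergence and boundedness of $\Phi_\alpha$ follow. The first two terms of \eqref{eq:identity} converge to $\gamma\ip{\partial_pf}{\partial_p\Phi}+\ip f{X\Phi}$.

\emph{Step 2: the error $A$.}
By \eqref{eq:Z},
\[
  A=\phi_E(\beta-p\xi)+O_\varepsilon(\alpha+Z_\alpha^2),\qquad
  \beta-p\xi=(1-\chi)(\varepsilon-p)\xi^\varepsilon .
\]
The remainder is $o(\sqrt\alpha)$ in $L^2$. Also $\norm{\xi^\varepsilon}_{L^2(I)}^2\leq C\alpha/\varepsilon$ by \eqref{eq:UI}, and $\int(1-\chi)^2(\varepsilon-p)^2\,\dd p\leq C\varepsilon^3$. Hence $\limsup|\ip{\partial_qf_\alpha}A|\leq C\varepsilon$.

\emph{Step 3: the error $B$.}
Up to $o(1)$, the last term of \eqref{eq:identity} equals
\[
  -\int f_\alpha\,\partial_pb_\alpha\,\dd q\,\dd p,\qquad
  b_\alpha=\alpha^{-1}(1-e^{-\xi})\beta\,\phi_E(q,\bar H)e^{-H},
\]
and $|\partial_p^kb_\alpha|\leq C_\varepsilon Z_\alpha^2/\alpha$ for $k\leq2$. To find the limit of $b_\alpha$, use
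\[
  2\,\delta_h\widetilde U\,\delta_{h'}\widetilde U
  =|\delta_h\widetilde U|^2+|\delta_{h'}\widetilde U|^2-|\delta_{h'-h}\widetilde U(\cdot+h)|^2 .
\]
It shows that $\alpha^{-1}\delta_{\alpha s}\widetilde U\,\delta_{\alpha s'}\widetilde U\to\frac12(|s|+|s'|-|s-s'|)\sigma^2$ in distributions on the interior of $I$. Integrating in $s,s'$, with domination from \eqref{eq:UI}, gives
\[
  \frac{\xi^a\xi^{a'}}\alpha\to\frac{\one_{\{aa'>0\}}}{|a|+|a'|}\,\sigma^2,
  \qquad\text{and hence}\qquad
  \frac{\xi\beta}\alpha\to\Big(\frac12-\chi\one_{\{p<0\}}\Big)\sigma^2 .
\]
Thus $b_\alpha\to b:=(\frac12-\chi\one_{\{p<0\}})\sigma^2\phi_E(q,H)e^{-H}$ in distributions. By uniform integrability, $\partial_pb_\alpha\to\partial_pb$ weakly in $L^1$.

Next let
\[
  e_\alpha(q)=\sup\Big\{\Big|\int(f_\alpha-f)(q,p)\psi(p)\,\dd p\Big|:
  \psi\in C_c^1((-\ell,\ell)),\ \norm{\psi'}_\infty\leq1\Big\}.
\]
These functions are uniformly bounded. They tend to zero a.e. by admissibility and the Arzel\`a--Ascoli theorem. Uniform integrability therefore gives
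\[
  \Big|\int(f_\alpha-f)\partial_pb_\alpha\,\dd q\,\dd p\Big|
  \leq C_\varepsilon\int_Ie_\alpha\frac{Z_\alpha^2}\alpha\,\dd q\longrightarrow0 .
\]
We conclude that
\[
  \ip{\partial_pf_\alpha}B\to\int b\,\partial_pf\,\dd q\,\dd p
  =\int\frac{\sigma^2}{2|p|}\partial_pf\,\partial_p\Phi\,\dd\pi
  +\int_{p<0}(1-\chi)\sigma^2\phi_E\,\partial_pf\,\dd\pi .
\]
The last integral is at most $C\sqrt\varepsilon\norm{\partial_pf}$ in absolute value, which proves \eqref{eq:corrector}. If $\Phi\in\cT_0$ and $\varepsilon,\alpha$ are small, then $\phi_E(q,\bar H)=\phi_E(q,H)=0$ for $|p|\leq2\varepsilon$. Both $\varepsilon$-dependent errors then vanish.
\end{proof}

The converse results rest on a lower bound for the dissipation needed to carry a current through a rough region. Let $P_{\rm o}=(1-J)/2$ be the projection onto functions that are odd in $p$.

\begin{lemma}[Current estimate]\label{lem:current}
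Let $d=1$, $f\in D(G_\alpha)$ and $w=\alpha\partial_qf+\partial_pf$. The current $j=\varrho\,\Pi w$ satisfies
\begin{equation}\label{eq:current}
  j(x)=\ip{G_\alpha f}{\one_{\{q<x\}}} .
\end{equation}
Let $I$ be a bounded interval, $|h|\leq\alpha$, $P\in\{\Pi,P_{\rm o}\}$ and $z\in\{w,\partial_pf\}$. Then
\begin{equation}\label{eq:current-general}
  \norm{\delta_hU\,Pz}_{L^2(I;H_\kappa^{-1})}
  \leq C\alpha\big(\norm{\partial_qf}+\norm{\partial_pf}+\norm{PG_\alpha f}\big).
\end{equation}
In particular,
\begin{equation}\label{eq:current-QV}
  \int_I|j|^2\frac{|\delta_hU|^2}\alpha\,\dd q
  \leq C\alpha\big(\norm{\partial_qf}^2+\norm{\partial_pf}^2+\norm{G_\alpha f}^2\big).
\end{equation}
The constants depend only on $\gamma$ and on a bound for $|U|$ on $I'=I+[-1,1]$.
\end{lemma}

\begin{proof}
The identity $\fa(f,\cdot)=-\ip{G_\alpha f}\cdot$ reads
\[
  \partial_q(\varrho w)=\varrho\big[G_\alpha f+\partial_p^*(\gamma\partial_pf-\partial_qf)\big]
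\]
in $H_\kappa^{-1}$-valued distributions. Applying $\Pi$ gives $j'=\varrho\,\Pi G_\alpha f$. Since $j\in L^1(\R)$, this proves \eqref{eq:current}.

Let $M$ be the sum in parentheses in \eqref{eq:current-general}. The operators $\partial_p,\partial_p^*:L^2(\kappa)\to H_\kappa^{-1}$ are bounded, and $P$ is bounded on $H_\kappa^{-1}$. Hence the $q$-derivatives of $\varrho Pw$ and of $P\partial_pf$ have norm at most $CM$ in $L^2(I';H_\kappa^{-1})$. The difference $w-\partial_pf=\alpha\partial_qf$ has norm at most $C\alpha M$ there. For either choice of $z$, it follows that $\delta_h(\varrho Pz)$ and $\delta_h(Pz)$ have norm at most $C\alpha M$ in $L^2(I;H_\kappa^{-1})$. Now use
\[
  (\delta_h\varrho)Pz=\delta_h(\varrho Pz)-\varrho(\cdot+h)\,\delta_h(Pz),\qquad
  |\delta_hU|\leq C|\delta_h\varrho|\ \text{ on }I .
\]
This gives \eqref{eq:current-general}. The case $P=\Pi$, $z=w$ gives \eqref{eq:current-QV}.
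\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g\in L^\infty(\R^2)$ and $f_\alpha=R_\alpha g$. By Lemma~\ref{lem:compact}, every sequence $\alpha\to0$ has a subsequence along which $f_\alpha$ is admissible with some limit $f$, and $\cD(f_\alpha)$ has some limit $M$. Insert $\Phi_\alpha$ in \eqref{eq:resolvent}, let $\alpha\to0$, and then let $\varepsilon\to0$. Lemma~\ref{lem:corrector} gives
\begin{equation}\label{eq:limit-eq}
  \ip f{X\Phi}+\cE(f,\Phi)=\ip{g-f}\Phi\qquad\text{for all }\Phi\in\cT .
\end{equation}

\emph{Finite dissipation of the limit.}
Let $\Phi\in\cT_0$, take $\varepsilon$ small, and put $\Psi_\alpha=J(J\Phi)_\alpha$. The sequence $J(f_\alpha-\Psi_\alpha)$ is admissible with limit $J(f-\Phi)$. Lemma~\ref{lem:corrector} gives
\[
  \fa(\Psi_\alpha,f_\alpha-\Psi_\alpha)=\fa\big(J(f_\alpha-\Psi_\alpha),(J\Phi)_\alpha\big)
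  \to-\ip{f-\Phi}{X\Phi}+\cE(f-\Phi,\Phi).
\]
Also $\fa(f_\alpha,\Psi_\alpha)\to\ip{g-f}\Phi$ by \eqref{eq:resolvent}. Together with \eqref{eq:limit-eq} and \eqref{eq:skew}, these limits yield
\begin{equation}\label{eq:minty}
  0\leq\lim\cD(f_\alpha-\Psi_\alpha)=M-2\cE(f,\Phi)+\cE(\Phi,\Phi).
\end{equation}
Hence $\cE(f,\Phi)^2\leq M\cE(\Phi,\Phi)$ on $\cT_0$. By the Riesz theorem there is $z\in L^2(\Gamma\pi)$, with squared norm at most $M$, such that $y=\partial_pf-z$ satisfies
\begin{equation}\label{eq:orth}
  \int\Gamma y\,\partial_p\Phi\,\dd\pi=0\qquad\text{for all }\Phi\in\cT_0 .
\end{equation}
Any $y\in L^2(\pi)$ satisfying \eqref{eq:orth} vanishes. Indeed, in the coordinates $(q,E)$ on $\{\pm p>0\}$, \eqref{eq:orth} says that $\partial_E(\Gamma ye^{-E})=0$. Thus $y=c_\pm(q)e^H/\Gamma$, which belongs to $L^2(\kappa)$ only if $c_\pm(q)=0$. It follows that $f\in\cV$ and $\cE(f,f)\leq M$. It also follows that $\{\partial_p\Phi:\Phi\in\cT_0\}$ is dense in $L^2(\Gamma\pi)$.

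\emph{Convergence of the resolvents.}
Now \eqref{eq:limit-eq} means that $f=Rg$, where $R=(1-L_\sigma)^{-1}$. By \eqref{eq:resolvent} and Proposition~\ref{prop:limit},
\[
  \lim\norm{f_\alpha}^2=\ip gf-M=\norm f^2+\cE(f,f)-M\leq\norm f^2 .
\]
Therefore $f_\alpha\to f$ strongly and $M=\cE(f,f)$. Then \eqref{eq:minty} gives
\[
  \gamma\limsup\norm{\partial_p(f_\alpha-\Phi)}^2\leq\cE(f-\Phi,f-\Phi).
\]
The right-hand side can be made arbitrarily small, so $\partial_pf_\alpha\to\partial_pf$ strongly. The limit does not depend on the subsequence. By uniform boundedness, $R_\alpha\to R$ and $\partial_pR_\alpha\to\partial_pR$ strongly on all of $L^2(\pi)$.

\emph{Convergence of the semigroups.}
The Trotter--Kato theorem \cite[Section~III.4]{EN00} gives $S_s^\alpha\to T_s^\sigma$ strongly, locally uniformly in $s$. For $g\in L^2(\pi)$ and each $s$,
\[
  \partial_pS_s^\alpha R_\alpha g=\partial_pR_\alpha S_s^\alpha g\longrightarrow\partial_pT_s^\sigma Rg,
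\]
with a bound uniform in $s$ and $\alpha$. By \eqref{eq:energy} and \eqref{eq:limit-energy}, the maps $f\mapsto\partial_pS_\cdot^\alpha f$ and $f\mapsto\partial_pT_\cdot^\sigma f$ are uniformly bounded from $L^2(\pi)$ to $L^2(0,t;L^2(\pi))$. Since $R$ has dense range, the momentum derivatives converge for every initial datum. Subtracting \eqref{eq:limit-energy} from \eqref{eq:energy} proves \eqref{eq:anomaly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Fix $x\in\R$, and let $g=\one_{\{q<x\}}$ and $f_\alpha=R_\alpha g$. Since $G_\alpha f_\alpha=f_\alpha-g$ is bounded, \eqref{eq:current} shows that the currents $j_\alpha$ are locally Lipschitz, uniformly in $\alpha$. Moreover,
\[
  -j_\alpha(x)=\ip{g-f_\alpha}g=\norm{g-f_\alpha}^2+\cD(f_\alpha).
\]
Suppose $\norm{g-f_\alpha}$ stays away from zero along a sequence. Then $|j_\alpha|$ is bounded below on a fixed open interval $I\ni x$, and \eqref{eq:current-QV} gives, along that sequence,
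\begin{equation}\label{eq:local-QV}
  \frac1\alpha\int_I|\delta_\alpha U|^2\,\dd q\leq C\big(\alpha\norm{\partial_qf_\alpha}^2+\alpha\big).
\end{equation}

The right-hand side of \eqref{eq:local-QV} is bounded. Under the hypothesis of (ii), we must therefore have $f_\alpha\to g$. Then
\[
  \norm{S_t^\alpha g-g}\leq2\norm{f_\alpha-g}+t\norm{G_\alpha f_\alpha}=(2+t)\norm{f_\alpha-g}\to0,
\]
which proves (ii).

Sufficiency in (i) is Theorem~\ref{thm:main} with $\sigma=0$. Conversely, suppose that $S_t^\alpha\to T_t^0$. Laplace transformation gives $f_\alpha\to f=(1-L_0)^{-1}g$. By \eqref{eq:resolvent}, weak lower semicontinuity and Proposition~\ref{prop:limit},
\[
  \limsup\alpha\norm{\partial_qf_\alpha}^2\leq\ip{g-f}f-\gamma\norm{\partial_pf}^2=0 .
\]
Furthermore $f\neq g$. Otherwise $L_0g=0$, and \eqref{eq:weak} with $\phi^-=0$ would give $\int\phi^+(x,E)e^{-E}\,\dd E=0$ for every $\phi^+\in C_c^\infty(\Omega)$. Thus \eqref{eq:local-QV} holds for all small $\alpha$, and its right-hand side tends to zero. Since $x$ is arbitrary and $|\delta_{-h}U|=|\delta_hU(\cdot-h)|$, the quadratic variation vanishes.
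\end{proof}

\section{Relaxation-Time Analysis}\label{sec:relax}

At fixed $\alpha$, the additional friction is visible in the relaxation time $t_{\rm rel}(\alpha)$. This is the first time at which the norm of $S_t^\alpha$ on centered functions is at most $e^{-1}$.

\begin{assumption}[Localized roughness]\label{ass:local}
We have $d=1$ and $U=U_0+W$. Here $U_0\in C^2(\R)$, $U_0''$ is bounded below, and $e^{-U_0}\dd q$ is a finite measure satisfying a Poincar\'e inequality. The function $W$ is continuous, $|W|\leq b$, and $W$ vanishes outside $[-b,b]$.
\end{assumption}

\begin{theorem}[Two-sided relaxation estimate]\label{thm:relax}
Suppose Assumption~\ref{ass:local} holds, and set
\[
  Q(\alpha)=\frac1\alpha\sup_{|h|\leq\alpha}\int_\R|\delta_hW|^2\,\dd q .
\]
There is a constant $C$, depending only on $U_0$, $b$ and $\gamma$, such that
\[
  C^{-1}(1+Q(\alpha))\leq t_{\rm rel}(\alpha)\leq C(1+Q(\alpha))\qquad\text{for all }0<\alpha\leq1 .
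\]
\end{theorem}

\begin{remark}[Comparison with curvature bounds]
Take $U=q^2/2+\chi(q)\cos(kq)$, with $0\neq\chi\in C_c^\infty(\R)$ and $k$ large. The Hessian is of order $k^2$. The bounds of \cite[Theorem~3.1]{LWWZ26} and of \cite{EL26}, as stated in \cite[Remark~3.4]{LWWZ26}, both give $t_{\rm rel}\lesssim\min\{k^2,1/\alpha\}$. Theorem~\ref{thm:relax} gives
\[
  t_{\rm rel}(\alpha)\asymp1+\min\{\alpha k^2,1/\alpha\}.
\]
At $\alpha=k^{-2}$ this is better by a factor $k^2$. Increasing $\alpha$ from $k^{-2}$ to $k^{-1}$ improves the earlier bounds by a factor of order $k$, while the true relaxation time grows by a factor of that order.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
We absorb the normalizing constant, which is bounded in terms of $U_0$ and $b$, into $U_0$. Write $Q=Q(\alpha)$ and $I=[-b-1,b+1]$. On $I$ we have $|\delta_hW|\leq|\delta_hU|+C\alpha$ for $|h|\leq\alpha$.

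\emph{Reduction to a resolvent bound.}
Wei's theorem \cite[Theorem~1.3]{Wei21} states the following. If $G$ generates a contraction semigroup on a complex Hilbert space and $\norm f\leq\Lambda\norm{(i\omega-G)f}$ for all $\omega\in\R$ and $f\in D(G)$, then $\norm{e^{tG}}\leq e^{\pi/2-t/\Lambda}$. Let $f\in D(G_\alpha)$ be centered and complex valued, and put
\[
  g=(i\omega-G_\alpha)f,\qquad u=\Pi f,\qquad
  N=\sqrt\alpha\norm{\partial_qf}+\norm{\partial_pf}+\norm g .
\]
Since $\cD(f)=\operatorname{Re}\ip gf$, we have $N^2\leq C(\norm f\norm g+\norm g^2)$. The Gaussian Poincar\'e inequality gives $\norm{f-u}\leq N$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
  \norm u^2\leq C\sqrt{1+Q}\,N\norm u+CN^2,
\end{equation}
because this implies $\norm f\leq C(1+Q)\norm g$.

\emph{The divergence equation.}
For centered $v\in L^2(\mu)$, let $\mathcal Iv(q)=e^{U_0(q)}\int_{-\infty}^qv\,\dd\mu$. Then $\int\varphi'\,\mathcal Iv\,e^{-U_0}\dd q=-\int\varphi v\,\dd\mu$ whenever $\varphi'\in C_c^\infty(\R)$. Since $W$ is bounded, $\mu$ satisfies a Poincar\'e inequality, and duality gives $\norm{\mathcal Iv}\leq C\norm v$. Put $\zeta=\mathcal Iu$, so that $\zeta'-U_0'\zeta=e^{U_0}\varrho u$. Apply the identity
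\[
  \int|\psi'-U_0'\psi|^2e^{-U_0}\,\dd q=\int(|\psi'|^2+U_0''|\psi|^2)e^{-U_0}\,\dd q
\]
to compactly supported cutoffs $\psi$ of $\zeta$. Together with the Sobolev embedding on $I$, it yields
\begin{equation}\label{eq:zeta}
  \norm\zeta+\norm{\zeta'}+\norm{U_0'\zeta}+\norm\zeta_{L^\infty(I)}\leq C\norm u .
\end{equation}
By \eqref{eq:current}, $i\omega\zeta=e^{U_0}j+\mathcal I\Pi g$, and hence
\begin{equation}\label{eq:omega}
  |\omega|\,\norm\zeta\leq CN .
\end{equation}
If $|\omega|\geq\alpha^{-1/2}$, then $\norm u^2=-\int\zeta\,\overline{u'}\,e^{-U_0}\dd q\leq C\norm\zeta\norm{\partial_qf}\leq CN^2$, which proves \eqref{eq:goal}.

\emph{Low frequencies.}
Suppose that $|\omega|\leq\alpha^{-1/2}$. Let $\bar W=W*\eta_\alpha$ and $\bar H=U_0+\bar W+p^2/2$. The functions $\xi=\bar W-W$ and $\bar W'$ are supported in $I$. As in \eqref{eq:mollify},
\[
  |\xi|\leq2b,\qquad\norm\xi_{L^2(I)}+\alpha\norm{\bar W'}_{L^2(I)}\leq C\sqrt{\alpha Q}.
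\]
Fix $\theta\in C_c^\infty((b,\infty))$ with $2\int\theta(E)e^{-E}\,\dd E=1$, and set
\[
  \Theta=\sgn(p)\,\theta(\bar W+p^2/2),\qquad\Phi=\zeta\Theta .
\]
The function $\Theta$ is smooth and odd in $p$. By \eqref{eq:zeta} and a cutoff in $q$, identity \eqref{eq:identity} holds for $\Phi$. We compute
\[
  \{\Phi,\bar H\}=\zeta'p\,\Theta-U_0'\zeta\,\partial_p\Theta,\qquad
  \int\{\Phi,\bar H\}e^{-\bar H}\,\dd p=(\zeta e^{-U_0})'=\varrho u .
\]
Therefore
\[
  \norm u^2=\ip{g-i\omega f}\Phi-\gamma\ip{\partial_pf}{\partial_p\Phi}
  -\ip{f-u}{e^{-\xi}\{\Phi,\bar H\}}-\ip{\partial_qf}A-\ip{\partial_pf}B .
\]
Since $\Phi$ is odd, $|\omega\ip f\Phi|=|\omega\ip{f-u}\Phi|\leq CN^2$ by \eqref{eq:omega}. By \eqref{eq:zeta}, the term $\ip g\Phi$, the second and third terms, and the contribution of $(1-e^{-\xi})\zeta'\Theta$ to the last term are bounded by $CN\norm u$. Also $\norm A\leq C(\alpha+\sqrt{\alpha Q})\norm u$, so the fourth term is bounded by $C\sqrt{1+Q}\,N\norm u$.

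It remains to treat the part $(1-e^{-\xi})\zeta\,\partial_q\Theta$ of $B$. Here $\partial_q\Theta$ is $\bar W'$ times an odd function that is bounded in $H^1(\kappa)$, uniformly in $q$. Its contribution is thus at most
\[
  C\norm u\,\norm{\bar W'}_{L^2(I)}\norm{\xi P_{\rm o}\partial_pf}_{L^2(I;H_\kappa^{-1})} .
\]
The function $\xi$ is an average of increments $\delta_hW$ with $|h|\leq\alpha$, and
\[
  \norm{P_{\rm o}G_\alpha f}\leq|\omega|\norm{f-u}+\norm g\leq2\alpha^{-1/2}N .
\]
By \eqref{eq:current-general}, the last factor is at most $C\sqrt\alpha\,N$. The contribution is therefore at most $C\sqrt Q\,N\norm u$. This proves \eqref{eq:goal} and the upper bound.

\emph{Lower bound.}
Let $g=\one_{\{q<0\}}-\mu(q<0)$ and $f=\int_0^\infty S_t^\alpha g\,\dd t$. Then $G_\alpha f=-g$, and the semigroup property gives $\cD(f)=\ip gf\leq2t_{\rm rel}(\alpha)$. By \eqref{eq:current},
\[
  -j(x)=\mu(q<\min\{x,0\})\,\mu(q>\max\{x,0\})\geq C^{-1}\qquad\text{on }I .
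\]
The definition of $j$ gives $1\leq C\cD(f)$, and \eqref{eq:current-QV} gives $Q\leq C(\cD(f)+1)$. Hence $1+Q\leq Ct_{\rm rel}(\alpha)$.
\end{proof}

Fractional Brownian potentials display all three regimes.

\begin{corollary}[Fractional Brownian potentials]
Let $U=q^2/2+\chi\mathsf B$, where $0\neq\chi\in C_c^\infty(\R)$ and $\mathsf B$ is a standard two-sided fractional Brownian motion with Hurst index $\vartheta$. Almost surely, the following hold as $\alpha\to0$.
\begin{enumerate}
\item[(i)] If $\vartheta>1/2$, then $S_t^\alpha\to T_t^0$ and $t_{\rm rel}(\alpha)\asymp1$.
\item[(ii)] If $\vartheta=1/2$, then $S_t^\alpha\to T_t^{|\chi|}$, which is not the ULD semigroup, and $t_{\rm rel}(\alpha)\asymp1$.
\item[(iii)] If $\vartheta<1/2$, then Theorem~\ref{thm:criterion}(ii) applies at every point of the support of $\chi$, and $t_{\rm rel}(\alpha)\asymp\alpha^{2\vartheta-1}$.
\end{enumerate}
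\end{corollary}

\begin{proof}
Let $Z$ be standard normal and $r\geq1$. By \cite[Theorem~2.3]{MR08}, almost surely $|h|^{-r\vartheta}\int_I|\delta_h\mathsf B|^r\,\dd q\to|I|\,\mathbb E|Z|^r$ for all bounded intervals $I$. The cases $r=2,4$ show that $|h|^{-2\vartheta}|\delta_h\mathsf B|^2\rightharpoonup1$ in $L^2_{\rm loc}$. Both $\delta_hU$ and $\delta_h(\chi\mathsf B)$ are locally equal to $\chi\delta_h\mathsf B+O(|h|)$. Thus $|h|^{-2\vartheta}|\delta_hU|^2\rightharpoonup\chi^2$ in $L^2_{\rm loc}$, and $Q(\alpha)\asymp\alpha^{2\vartheta-1}$. Apply Theorems~\ref{thm:main}, \ref{thm:criterion} and~\ref{thm:relax}.
\end{proof}

\section{Higher-Dimensional Analysis}\label{sec:higher}

Convergence of the momentum derivatives allows us to couple rough coordinates.

\begin{corollary}[Interacting coordinates]\label{cor:coupled}
Let $U(q)=\sum_{i=1}^dU_i(q_i)+V(q)$. Suppose that each $U_i$ satisfies the standing hypotheses and Assumption~\ref{ass:QV} with density $\sigma_i^2$, and that $V$ is bounded and Lipschitz. Let $L$ generate $\bigotimes_iT_t^{\sigma_i}$. Then $S_t^\alpha$ converges strongly, locally uniformly in $t$, to the semigroup generated by $L-\nabla V\cdot\nabla_p$.
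\end{corollary}

\begin{proof}
Let $G_\alpha^0$ be the generator for $V=0$. Its semigroup is the tensor product of the one-dimensional ones. The convergence of the semigroups and of their momentum derivatives in Theorem~\ref{thm:main} extends to product functions, and then to all functions by \eqref{eq:energy}. Hence $(\lambda-G_\alpha^0)^{-1}$ and $\nabla_p(\lambda-G_\alpha^0)^{-1}$ converge strongly for each $\lambda>0$.

Adding $V$ replaces the $L^2$ norm by an equivalent one. Multiplying test functions by $e^{-V}$ shows that $G_\alpha=G_\alpha^0+Y_\alpha$, where $Y_\alpha=-\nabla V\cdot(\alpha\nabla_q+\nabla_p)$. The energy estimate shows that $Y_\alpha(\lambda-G_\alpha^0)^{-1}$ has norm at most $C\lambda^{-1/2}$, and that its part containing $\alpha\nabla_q$ tends to zero. For large $\lambda$ we may therefore pass to the limit in the Neumann series for $(\lambda-G_\alpha)^{-1}$. The limit is $(\lambda-L+\nabla V\cdot\nabla_p)^{-1}$, whose range $D(L)$ is dense. The Trotter--Kato theorem completes the proof.
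\end{proof}

For a general continuous $U$ on $\R^d$, the ULD generator still makes sense on functions of position and energy. For $\Phi=\phi(q,H)$ with $\phi\in C_c^\infty(\R^{d+1})$, put
\[
  \cL\Phi=p\cdot(\nabla_q\phi)(q,H)-\gamma\nabla_p^*\nabla_p\Phi .
\]
We say that the \emph{ULD energy balance} holds if, for all such $\Phi$ and all $t>0$,
\begin{equation}\label{eq:balance}
  S_t^\alpha\Phi-\Phi-\int_0^tS_s^\alpha\cL\Phi\,\dd s\longrightarrow0
  \quad\text{in }L^2(\pi)\text{ as }\alpha\to0 .
\end{equation}
This expresses that, in the limit, energy is exchanged only through the friction $\gamma$ and its noise.

\begin{theorem}[Sharp threshold for the energy balance]\label{thm:balance}
Let $d\geq1$. If $U$ has zero quadratic variation, then the ULD energy balance holds. The converse is true whenever the family $|\delta_hU|^2/|h|$, $0<|h|\leq1$, is locally uniformly integrable, and in particular for locally $\frac12$-H\"older potentials.
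\end{theorem}

Thus the balance holds for all H\"older exponents above $1/2$. It fails for the $\frac12$-H\"older potential $|q|^2/2+\sum_{n\geq0}2^{-n/2}\cos(2^nq_1)$, whose quadratic variation does not vanish by Parseval's identity.

\begin{proof}
Given $\Phi$, put $f_\alpha=R_\alpha(\Phi-\cL\Phi)$. The Laplace transform of \eqref{eq:balance} gives $f_\alpha\to\Phi$. Conversely, $f_\alpha\to\Phi$ implies $G_\alpha f_\alpha\to\cL\Phi$, and hence \eqref{eq:balance}.

\emph{Sufficiency.}
Take $\bar H$ as in \eqref{eq:mollify}, and let $\Phi_\alpha=\phi(q,\bar H)$. Now $\xi$ and $\alpha\nabla_q\bar H$ are $o(\sqrt\alpha)$ in $L^2_{\rm loc}$. Hence $\cD(\Phi_\alpha)$ is bounded, $\norm A=o(\sqrt\alpha)$, and $\nabla_p^*B\to0$ in $L^1(\pi)$. For $z_\alpha=f_\alpha-\Phi_\alpha$, the quantity $\norm{z_\alpha}_\infty+\cD(z_\alpha)$ is bounded. Since $\Phi_\alpha$ is even in $p$, \eqref{eq:identity} gives
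\[
  \fa(\Phi_\alpha,z_\alpha)=\fa(Jz_\alpha,\Phi_\alpha)=-\ip{\cL\Phi}{z_\alpha}+o(1).
\]
Subtracting this from \eqref{eq:resolvent}, tested with $z_\alpha$, yields $\norm{z_\alpha}^2+\cD(z_\alpha)=o(1)$. Thus $f_\alpha\to\Phi$.

\emph{Necessity.}
Suppose that $f_\alpha\to\Phi$. Then $\cD(f_\alpha)\to-\ip{\cL\Phi}\Phi=\gamma\norm{\nabla_p\Phi}^2$, so lower semicontinuity gives $\norm{\nabla_qf_\alpha}=o(\alpha^{-1/2})$. The matrices
\[
  \Sigma_\alpha(q)=\int f_\alpha\,(p\otimes p-\mathrm I_d)\,\dd\kappa
\]
are uniformly bounded, and $\nabla\Sigma_\alpha=o(\alpha^{-1/2})$ in $L^2_{\rm loc}$. They converge in $L^2(\mu)$ to $c\,\mathrm I_d$, where $c(q)=\int p_1^2\phi_E(q,H)\,\dd\kappa$. Fix a closed ball $D$. Choose $\phi$ so that, for $q\in D$, the function $\phi(q,\cdot)$ is nonincreasing and nonconstant on $[U(q),\infty)$. Then $|c|$ is bounded below on $D$.

Testing \eqref{eq:resolvent} with $p_i\varphi(q)$ shows that $\operatorname{div}(\varrho\Sigma_\alpha)=F_0+\alpha\operatorname{div}F_1$, where $F_0$ and $F_1$ are $O(1+\norm{\nabla_qf_\alpha})$ in $L^2_{\rm loc}$. For any $\psi\in C_c^\infty(\R^d)$, it follows that $\operatorname{div}(\varrho\Sigma_\alpha)*\psi_\alpha=o(\alpha^{-1/2})$ in $L^2(D)$. The commutator
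\[
  \operatorname{div}(\varrho\Sigma_\alpha)*\psi_\alpha-\Sigma_\alpha\nabla(\varrho*\psi_\alpha)
  =\int\varrho(\cdot-y)\,(\delta_{-y}\Sigma_\alpha)\,\nabla\psi_\alpha(y)\,\dd y
\]
is also $o(\alpha^{-1/2})$, by the bound on $\nabla\Sigma_\alpha$. Thus $\sqrt\alpha\,\Sigma_\alpha\nabla(\varrho*\psi_\alpha)\to0$ in $L^2(D)$. As in \eqref{eq:mollify}, the hypothesis makes $\alpha|\nabla(\varrho*\psi_\alpha)|^2$ uniformly integrable on $D$. We may therefore replace $\Sigma_\alpha$ by $c\,\mathrm I_d$, and obtain
\[
  \norm{\nabla(\varrho*\psi_\alpha)}_{L^2(D)}=o(\alpha^{-1/2}).
\]
Apply this with $\psi=y_i\eta$ in the identity $\partial_\alpha(\varrho*\eta_\alpha)=-\sum_i\partial_i(\varrho*(y_i\eta)_\alpha)$. Integration in $\alpha$ gives $\varrho-\varrho*\eta_\alpha=o(\sqrt\alpha)$ in $L^2_{\rm loc}$, since $D$ is arbitrary. Finally, with $\alpha=|h|$ and $\psi=\eta$,
\[
  \delta_h\varrho=\delta_h(\varrho-\varrho*\eta_\alpha)+\delta_h(\varrho*\eta_\alpha)=o(|h|^{1/2})\quad\text{in }L^2_{\rm loc}.
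\]
Since $|\delta_hU|\leq C|\delta_h\varrho|$ locally, $U$ has zero quadratic variation.
\end{proof}

\section{Conclusion}\label{sec:conclude}

The position diffusion of HFHR turns roughness of the potential at scale $\alpha$ into friction. On the line, ULD is recovered exactly when the quadratic variation vanishes. A locally bounded density of quadratic variation leaves a Coulomb friction in the limit, and infinite quadratic variation blocks transport. For localized roughness, the same quantity at scale $\alpha$ determines the relaxation time up to constants. In higher dimensions we identified the limit for coordinatewise roughness, and the sharp H\"older threshold for the energy balance. We have not identified the full limiting semigroup for a general continuous potential when $d\geq2$, because functions of position and energy no longer form a dense class of tests.

\appendix

\section{Construction of the Limiting Semigroup}\label{app:energy}

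We prove Proposition~\ref{prop:limit}. The difficulty is that the boundary of $\Omega$ is only a continuous graph. We handle it by shifting the even and odd parts of a solution in opposite energy directions.

\paragraph{Energy coordinates.}
Let $L_\sigma f=w$. Let $u,v$ be the even and odd parts of $f$ in $p$, and let $w^{\rm e},w^{\rm o}$ be those of $w$. We regard them as functions on $\Omega$ through $p=r:=\sqrt{2(E-U(q))}$. Put $a=\gamma r+\sigma^2/2$ and $\dd\nu=2e^{-E}\dd q\,\dd E$. Then
\[
  \cE(f,f)=\int_\Omega a(u_E^2+v_E^2)\,\dd\nu,\qquad
  \ip wf=\int_\Omega r^{-1}(w^{\rm e}u+w^{\rm o}v)\,\dd\nu .
\]
Even and odd test functions in \eqref{eq:weak} give
\begin{align}
  \int_\Omega(v\phi_q+au_E\phi_E+r^{-1}w^{\rm e}\phi)\,\dd\nu&=0,\qquad\phi\in C_c^\infty(\R^2),\label{eq:even}\\
  \int_\Omega(u\phi_q+av_E\phi_E+r^{-1}w^{\rm o}\phi)\,\dd\nu&=0,\qquad\phi\in C_c^\infty(\Omega).\label{eq:odd}
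\end{align}
Extend $u,v,u_E,v_E$ by zero outside $\Omega$. For a.e. $q$ we have $f(q,\cdot)\in H^1(\kappa)$. Hence $v(q,U(q))=0$, and $v(q,\cdot)$ is locally absolutely continuous on the whole line.

\paragraph{One-sided regularization.}
Fix a probability density $\psi\in C_c^\infty((1,2))$ and set
\[
  K_\varepsilon z(q,E)=\int\psi(s)z(q,E+\varepsilon s)\,\dd s,\qquad
  K_\varepsilon^*z(q,E)=\int\psi(s)e^{\varepsilon s}z(q,E-\varepsilon s)\,\dd s .
\]
These operators are adjoint in $L^2(\R^2,\nu)$. Let $M_\tau$ be convolution in $q$ with $\eta_\tau$, and let $\zeta\in C_c^\infty(\R^2)$. Insert $\zeta M_\tau K_\varepsilon(\zeta u)$ in \eqref{eq:even} and $\zeta M_\tau K_\varepsilon^*(\zeta v)$ in \eqref{eq:odd}. The second choice is allowed for small $\tau$, because $K_\varepsilon^*(\zeta v)$ is supported in $\{E\geq U+\varepsilon\}$ and $U$ is continuous.

Add the two identities. Since $\partial_qM_\tau$ is antisymmetric and commutes with $K_\varepsilon$, the terms containing it cancel:
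\[
  \int\zeta v\,\partial_qM_\tau K_\varepsilon(\zeta u)\,\dd\nu
  +\int\zeta u\,\partial_qM_\tau K_\varepsilon^*(\zeta v)\,\dd\nu=0 .
\]
In the remaining terms we let $\tau\to0$. This is justified because $K_\varepsilon(\zeta u)$ and $K_\varepsilon^*(\zeta v)$ belong to $L^2(\R_q;H^1(\R_E))$, the functions $u,v,au_E,av_E$ are locally in $L^2$, and $r^{-1}w^{\rm e},r^{-1}w^{\rm o}$ are locally in $L^2_qL^1_E$.

Next let $\varepsilon\to0$. On $\Omega$, the derivative $\partial_E$ commutes with $K_\varepsilon$ applied to $\zeta u$, because $K_\varepsilon$ only uses higher energies. It commutes with $K_\varepsilon^*$ applied to $\zeta v$, because $v$ is absolutely continuous across the boundary. Both operators converge to the identity a.e., and they are dominated by a multiple of the Hardy--Littlewood maximal operator in $E$. That operator is bounded on $L^2(|E-E_0|^s\,\dd E)$ for $|s|<1$, with a norm independent of $E_0$ \cite{Muc72}. Taking $E_0=U(q)$ and $s\in\{-\frac12,0,\frac12\}$ covers the weights $r^{-1}$, $1$ and $a$. Dominated convergence gives
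\begin{equation}\label{eq:local-energy}
  \int_\Omega\big[2\zeta\zeta_quv+au_E(\zeta^2u)_E+av_E(\zeta^2v)_E
  +r^{-1}\zeta^2(w^{\rm e}u+w^{\rm o}v)\big]\,\dd\nu=0 .
\end{equation}

\paragraph{Removal of the cutoff.}
Gaussian integration by parts gives $\norm{pf}^2\leq2\norm f^2+4\norm{\partial_pf}^2$. Hence $uv\in L^1(\nu)$, and $a(u^2+v^2)$ is $\nu$-integrable on every strip that is bounded in $q$. Take $\zeta=\chi(q/n)\chi(E/k)$ in \eqref{eq:local-energy}, where $\chi\in C_c^\infty(\R)$ equals one near zero. Letting $k\to\infty$ and then $n\to\infty$ yields
\begin{equation}\label{eq:dissipative}
  \cE(f,f)+\ip{L_\sigma f}f=0 .
\end{equation}

\paragraph{Generation.}
The class $\cT$ is dense in $L^2(\pi)$, so $L_\sigma$ is single valued. It is dissipative by \eqref{eq:dissipative}. The form $\ip f{\Phi+X\Phi}+\cE(f,\Phi)$ on $\cV\times\cT$ is continuous in $f$. By \eqref{eq:skew}, at $f=\Phi$ it equals the squared Hilbert norm $\norm\Phi^2+\cE(\Phi,\Phi)$ of $\cV$. Lions' version of the Lax--Milgram theorem \cite[Chapter~III]{Lio61} shows that $1-L_\sigma$ is onto. A dissipative operator on a Hilbert space with this property is densely defined and generates a contraction semigroup \cite[Section~II.3]{EN00}. Finally, \eqref{eq:dissipative} gives \eqref{eq:limit-energy} on the domain of $L_\sigma$, and the identity extends to $L^2(\pi)$ by density. \qed

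\end{document}
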